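\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\KK}{\mathbb K}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\fm}{\mathfrak m}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\em Proof.~}}{\hfill$\Box$\par\medskip}
\newenvironment{remark}{\noindent{\em Remark.~}}{\par\medskip}

\begin{document}
\title{Borsuk--Ulam theorems for multivariable stable all-pass systems,
with applications to interpolation and model reduction}
\author{Claude}
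\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the global structure is investigated of the compact space of
$p\times p$ stable all-pass systems of McMillan degree at most $n$. In the
scalar case this space is a sphere. For every $p$, the cohomology ring of its
quotient by constant unitary factors is shown to be a polynomial ring in $p$
characteristic classes, modulo all products of $n+1$ of them. Two Borsuk--Ulam
theorems follow. The first holds for every $p$ and imposes conditions row by
row. The second holds when $p$ is a prime power (a power of two for real
systems): any $np+p-1$ continuous equations which are equivariant under
unimodular scalars have a common solution, and this number is sharp. For prime
powers $p$ this gives the exact widths of the $p\times p$ Schur class on compact
subsets of the disk. For matrices of any size, an Adamjan--Arov--Krein theorem
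in $L^q$, $2\le q<\infty$, is obtained. Finally, for real systems, no nonlinear
time-varying model with $n$ states and continuous transition maps has a smaller
worst-case $H^2$ error than the best linear time-invariant model of order $n$.
\end{abstract}

\section{Introduction}
\label{intro}

Through the Douglas--Shapiro--Shields factorization \cite{DSS}, the search for a
best $H^2$ approximant of order $n$ to a stable linear system becomes a search
over stable all-pass (or lossless) systems; see \cite{FO}. This has motivated a
detailed study of the manifold of $p\times p$ lossless systems of McMillan
degree $n$. An atlas was derived from the tangential Schur algorithm in
\cite{ABG}, and Hanzon, Olivi and Peeters \cite{HOP} equipped such atlases with
balanced realizations. They also showed that every unitary realization matrix,
minimal or not, defines a lossless system. Hence the manifolds of degrees
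$0,\ldots,n$ fit together into one compact space $X_n$, an image of the unitary
group. It is on this space that the approximation criterion attains its minimum,
but the charts do not tell how its pieces are attached to each other.

In the scalar case the answer is known: $X_n$ is a sphere \cite{Bar,HP}. The
Borsuk--Ulam theorem therefore applies to Blaschke products, and a second line
of research rests on this fact. Fisher and Micchelli \cite{FM} applied that
theorem, by way of Nevanlinna--Pick interpolation, to find the exact widths of
the unit ball of $H^\infty$. Baratchart and Seyfert \cite{BS} used it to extend
the Adamjan--Arov--Krein (AAK) theorem to $L^q$, $q\ge2$; see also \cite{Pro}.
Their result identifies the optimal $H^2$ error with an approximation number of
a Hankel operator, and it leads to computable lower bounds \cite{BCQ}. For
matrix functions, the $L^q$ theory was developed by Baratchart, Nazarov and
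Peller \cite{BNP} in degree $n=0$. We are not aware of a multivariable
substitute for the sphere, or of multivariable versions of these theorems in
positive degree.

In this paper such a substitute is provided, for real and for complex systems.
In Section \ref{ring} it is shown that the quotient of $X_n$ by constant unitary
factors has the cohomology ring
\[
 \Lambda[c_1,\ldots,c_p]/(c_1,\ldots,c_p)^{n+1},
\]
where $\Lambda=\ZZ$ in the complex case and $\Lambda=\ZZ/2$ in the real case.
The proof identifies products of characteristic classes with tangential
interpolation conditions. The main results are the two Borsuk--Ulam theorems of
Section \ref{borsuk}. Theorem \ref{rows} holds for every $p$ and allows $n+p-j$
equivariant conditions for the $j$-th row. Theorem \ref{main} requires
equivariance under unimodular scalars only. If $p$ is a prime power (a power of
two in the real case), it allows $np+p-1$ conditions, which is best possible.

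In Section \ref{widths} it is deduced that $N$ homogeneous linear conditions,
weak-$*$ continuous but otherwise arbitrary, can be met by a lossless system of
degree at most $N/p$ for these $p$, and at most $4N/p$ for all $p$. For prime
powers $p$, tangential interpolation data are then shown to be optimal among all
linear measurements of a matrix Schur function. In Section \ref{reduction} the
$L^q$ version of the AAK theorem is proved for all matrix sizes, all degrees and
$2\le q<\infty$. The same argument shows that, for real systems, nonlinear
time-varying models with continuous transition maps offer no advantage in $H^2$
model reduction. Here the error is the worst one over $p$-tuples of inputs whose
total spectral density is at most the identity; for linear time-invariant models
this is the usual $H^2$ error.

\section{Preliminaries}
\label{prelim}

This section collects notation and known facts. Throughout, $\KK$ is $\RR$ or
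$\CC$, and $d=\dim_\RR\KK$. The group of unitary $p\times p$ matrices over $\KK$
is denoted by $\cU_p$. Transfer functions are written in the delay variable
$\lambda=1/z$, and $\DD$ is the open unit disk. Functions on the unit circle
have Fourier coefficients over $\KK$, integrals over the circle are normalized,
and $^*$ denotes the pointwise Hermitian transpose.

\medskip\noindent
\emph{Lossless functions and unitary realizations.}

\smallskip\noindent
A rational $p\times p$ function is \emph{lossless} if it is analytic on
$\overline\DD$ and unitary on the circle. We use the following facts from
\cite[Lemma 2.1, Prop.\ 3.2]{HOP}, whose proofs apply to both fields.

\begin{proposition}
\label{real}
If the matrix
$R=\left[\begin{smallmatrix}D&C\\B&A\end{smallmatrix}\right]$
belongs to $\cU_{p+n}$, then $G(\lambda)=D+\lambda C(I-\lambda A)^{-1}B$ is
lossless of McMillan degree at most $n$, with equality if and only if $A$ is
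asymptotically stable. Every lossless function of degree $n$ has such a
realization, unique up to a unitary change of state basis, and its determinant
has exactly $n$ zeros in $\DD$, counting multiplicities.
\end{proposition}

Let $\cL_n^p$ be the set of lossless functions of degree $n$. With $\cU_p$
acting by left multiplication, put
\[
 X_n=\bigcup_{k\le n}\cL_k^p,\qquad Y_n=X_n/\cU_p,\qquad
 Q_n=\cL_n^p/\cU_p=Y_n\setminus Y_{n-1}.
\]
The set $X_n$ is given the topology of locally uniform convergence in $\DD$.
Since all its elements have the same $H^2$ norm, this is also the $H^2$
topology. A unitary realization can be enlarged by an identity block, so
$R\mapsto G$ maps $\cU_{p+n}$ continuously onto $X_n$. Thus $X_n$ is compact and
carries the quotient topology. In particular $G\mapsto G(1)$ is continuous on
$\cL_n^p$.

\medskip\noindent
\emph{Characteristic classes.}

\smallskip\noindent
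We use \v Cech cohomology. Unless stated otherwise, the coefficient ring
$\Lambda$ is $\ZZ$ for $\KK=\CC$ and $\ZZ/2$ for $\KK=\RR$. For a $\KK$-vector
bundle $V$, the class $c_j(V)\in H^{dj}$ is the Chern class or the
Stiefel--Whitney class, respectively. The top class is the Euler class, and it
vanishes if $V$ has a section without zeros; see \cite{MS}.

Where $G(\lambda_0)$ is invertible, the normalization $G(\lambda_0)>0$ gives a
local section of $X_n\to Y_n$. This map is therefore a principal
$\cU_p$-bundle. We write
\[
 E=(X_n\times\KK^p)/\cU_p,\qquad c_j=c_j(E)\in H^{dj}(Y_n),
\]
where $(G,v)$ is identified with $(UG,Uv)$. These classes are compatible with
the inclusions $Y_{n-1}\subset Y_n$.

\medskip\noindent
\emph{The manifold of input pairs.}

\smallskip\noindent
The rows $[B~A]$ of a unitary realization matrix determine the rows $[D~C]$ up
to a left unitary factor. Normalizing the controllability Gramian then
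identifies $Q_n$ with the space of asymptotically stable reachable pairs $(A,B)$
modulo similarity. This is a $\KK$-analytic manifold of dimension $np$, so it
satisfies Poincar\'e duality over $\Lambda$. The state spaces form a vector
bundle $S$ of rank $n$ over it. The next lemma uses the classical decomposition
by Hermite indices; cf.\ \cite{Hel}.

\begin{lemma}
\label{cells}
The $\Lambda$-module $H_*(Q_n)$ is generated by at most
$b=\binom{n+p-1}{n}$ elements.
\end{lemma}

\begin{proof}
Let $B_1,\ldots,B_p$ be the columns of $B$. Let $r_j$ be the dimension of the
$A$-invariant subspace generated by $B_1,\ldots,B_j$, and put $k_j=r_j-r_{j-1}$,
with $r_0=0$. There are $b$ possible tuples $(k_1,\ldots,k_p)$. For a given
tuple, the vectors $A^iB_j$, $0\le i<k_j$, form a basis. The similarity class is
parametrized by the coordinates of the vectors $A^{k_j}B_j$ with respect to the
first $r_j$ basis vectors. The matrix $A$ is block triangular with companion
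blocks. Hence the only constraint is the stability of $p$ monic polynomials of
degrees $k_1,\ldots,k_p$.

By the scalar Schur algorithm, the stable monic polynomials of degree $k$ form a
space homeomorphic to $\KK^k$. Each tuple thus defines a stratum homeomorphic to
a Euclidean space. As the $r_j$ are lower semicontinuous, the sets
$\{\sum r_j\le s\}$ are closed, and their successive differences are topological
disjoint unions of strata. The exact sequences for cohomology with compact
supports show that $H_c^*(Q_n)$ is generated by at most $b$ elements. Poincar\'e
duality gives the result.
\end{proof}

\section{The cohomology ring of the space of lossless systems}
\label{ring}

In this section $H^*(Y_n)$ is computed by means of tangential interpolation. For
$n\ge1$, fix distinct real points $\lambda_1,\ldots,\lambda_n$ in $\DD$. The
first lemma is the uniqueness property behind the charts of \cite{ABG,HOP}. A
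state-space proof is included because it is needed again below.

\begin{lemma}
\label{unique}
Let $u_1,\ldots,u_n\in\KK^p$ be unit vectors, let $G\in X_n$, and put
$v_k=G(\lambda_k)u_k$. Suppose that the Pick matrix
\[
 \Pi=\left[\frac{u_k^*u_l-v_k^*v_l}{1-\lambda_k\lambda_l}\right]_{k,l=1}^n
\]
is positive definite, as is the case when the $v_k$ are small. Then $G$ has
degree $n$, and it is determined by $v_1,\ldots,v_n$ and $G(1)$.
\end{lemma}

\begin{proof}
If all $v_k$ vanish, $\Pi$ is the Gram matrix of the independent functions
$u_k/(1-\lambda_k\lambda)$ in $H^2$. So $\Pi>0$ for small $v_k$.

Take a minimal unitary realization of $G$ and put
$x(\lambda)=(I-\lambda A)^{-1}B$. The realization matrix maps
$\left[\begin{smallmatrix}I\\ \lambda x(\lambda)\end{smallmatrix}\right]$ to
$\left[\begin{smallmatrix}G(\lambda)\\ x(\lambda)\end{smallmatrix}\right]$,
whence
\begin{equation}
\label{kernel}
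 I-G(\mu)^*G(\lambda)=(1-\overline\mu\lambda)\,x(\mu)^*x(\lambda).
\end{equation}
The matrix
\begin{equation}
\label{states}
 Z=[\,x(\lambda_1)u_1~\cdots~x(\lambda_n)u_n\,]
\end{equation}
has at most $n$ rows and satisfies $Z^*Z=\Pi$. Hence it is square and
invertible, and $G$ has degree $n$. By (\ref{kernel}) we have
$Z^*x=\alpha-\beta G$, where $\alpha$ and $\beta$ have the rows
$u_k^*/(1-\lambda_k\lambda)$ and $v_k^*/(1-\lambda_k\lambda)$. Put
$M=(\alpha(1)-\beta(1)G(1))^*\Pi^{-1}$. Inserting $Z\Pi^{-1}Z^*=I$ in
(\ref{kernel}) with $\mu=1$ gives
\[
 \bigl(G(1)^*-(1-\lambda)M\beta(\lambda)\bigr)G(\lambda)
 =I-(1-\lambda)M\alpha(\lambda).
\]
This determines $G$ near $\lambda=1$, hence everywhere.
\end{proof}

Let $P=(\KK P^{p-1})^n$ be the space of $n$-tuples
$\ell=(\ell_1,\ldots,\ell_n)$ of lines in $\KK^p$, and consider the conditions
\begin{equation}
\label{zeros}
 G(\lambda_k)\,\ell_k=0,\qquad k=1,\ldots,n.
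\end{equation}
A solution in $\cL_n^p$ is the Blaschke--Potapov product $G^{(n)}$ defined by
$G^{(0)}=I$ and
\[
 G^{(k)}(\lambda)=\Bigl(I-\pi_k+
 \frac{\lambda-\lambda_k}{1-\lambda_k\lambda}\,\pi_k\Bigr)G^{(k-1)}(\lambda),
\]
where $\pi_k$ is the orthogonal projection onto the line
$G^{(k-1)}(\lambda_k)\ell_k$. By Lemma \ref{unique}, it is the only solution in
$X_n$ up to a left unitary factor. Its class defines a smooth map
$\iota:P\to Q_n$.

We also write $\ell_k$ for the $k$-th tautological line bundle on $P$, and put
$y_k=c_1(\ell_k^*)$. For $i=(i_1,\ldots,i_n)\in\{0,\ldots,p-1\}^n$, let
$P_i=\prod_k\KK P^{i_k}\subset P$. The classes $[P_i]$ and the monomials
$y^i=y_1^{i_1}\cdots y_n^{i_n}$ are dual bases of $H_*(P)$ and $H^*(P)$. The
next lemma is a version of known descriptions of the homology of $Q_n$ and of
related spaces \cite{Hel,MM,Mit}.

\begin{lemma}
\label{basis}
The classes $\iota_*[P_i]$ with $i_1\le\cdots\le i_n$ form a basis of
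$H_*(Q_n)$.
\end{lemma}

\begin{proof}
The invertibility of (\ref{states}) gives
$\iota^*S\cong\ell_1\oplus\cdots\oplus\ell_n$. Hence the classes $c_j(S^*)$ pull
back to the elementary symmetric polynomials in the $y_k$, and every symmetric
polynomial in the $y_k$ comes from $H^*(Q_n)$. For nondecreasing $i$ and $i'$,
the monomial symmetric polynomial containing $y^{i'}$ takes the value
$\delta_{ii'}$ on $[P_i]$. There are $b$ nondecreasing multi-indices. We thus
have a homomorphism $H_*(Q_n)\to\Lambda^b$ which maps the given classes to the
standard basis. By Lemma \ref{cells} it is an isomorphism.
\end{proof}

The following proposition links the manifold $Q_n$ to its compactification. Let
\[
 \tau:\ H_{dnp-*}(Q_n)\cong H_c^*(Q_n)=H^*(Y_n,Y_{n-1})\longrightarrow H^*(Y_n)
\]
be Poincar\'e duality followed by the natural map.

\begin{proposition}
\label{dual}
For every $i\in\{0,\ldots,p-1\}^n$ it holds that
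$\tau(\iota_*[P_i])=\pm\,c_{p-i_1}\cdots c_{p-i_n}$.
\end{proposition}

\begin{proof}
The bundle $\bigoplus_k{\rm Hom}(\ell_k,E)$ over $Y_n\times P$ has rank $np$.
Since $y_k^p=0$, its Euler class is
\begin{equation}
\label{euler}
 \prod_{k=1}^n\bigl(c_p+c_{p-1}y_k+\cdots+c_1y_k^{p-1}\bigr)
 =\sum_i c_{p-i_1}\cdots c_{p-i_n}\times y^i .
\end{equation}
The restrictions of the matrices $G(\lambda_k)$ to the lines $\ell_k$ define a
section of this bundle. Its zeros are the solutions of (\ref{zeros}). They form
the graph of $\iota$, a compact connected submanifold of $Q_n\times P$ of real
codimension $dnp$.

Fix $\ell$ and unit vectors $u_k\in\ell_k$, and trivialize $E$ over $Q_n$ by the
normalization $G(1)=I$. On the slice $Q_n\times\{\ell\}$, which is transversal
to the graph, the section becomes the map
$G\mapsto(G(\lambda_k)u_k)_k\in\KK^{np}$. By Lemma \ref{unique} this map is
injective near $\iota(\ell)$. By invariance of domain it is a local
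homeomorphism there, so its local degree is $\pm1$.

The Euler class is therefore, up to sign, the image in $H^*(Y_n\times P)$ of the
class in $H_c^*(Q_n\times P)$ which is Poincar\'e dual to the graph. The graph
is the image of the diagonal of $P\times P$ under $\iota\times{\rm id}$. Its
homology class is thus $\sum_i\iota_*[P_i]\times[P_{\bar\imath}]$, where
$\bar\imath_k=p-1-i_k$. Since $[P_{\bar\imath}]$ is Poincar\'e dual to $y^i$,
the Euler class equals $\pm\sum_i\tau(\iota_*[P_i])\times y^i$. Now compare with
(\ref{euler}).
\end{proof}

\begin{theorem}
\label{cohomology}
Let $\fm$ be the ideal generated by the variables in
$\Lambda[c_1,\ldots,c_p]$. For all $p\ge1$ and $n\ge0$, the characteristic
classes of $E$ induce a ring isomorphism
\[
 \Lambda[c_1,\ldots,c_p]/\fm^{n+1}\cong H^*(Y_n).
\]
\end{theorem}

\begin{proof}
We show by induction that the monomials with at most $n$ factors form a basis of
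$H^*(Y_n)$. The space $Y_0$ is a point. If the claim holds for $n-1$, the
restriction $H^*(Y_n)\to H^*(Y_{n-1})$ is onto, so that
\[
 0\longrightarrow H_{dnp-*}(Q_n)\stackrel{\tau}{\longrightarrow}H^*(Y_n)
 \longrightarrow H^*(Y_{n-1})\longrightarrow0
\]
is exact. By Lemma \ref{basis} and Proposition \ref{dual}, the monomials with
exactly $n$ factors form a basis of the image of $\tau$. This proves the claim
for $n$. The same sequence for $n+1$ shows that the monomials with $n+1$ factors
vanish on $Y_n$.
\end{proof}

\begin{remark}
For $p=1$ this is the ring of $\KK P^n$, in agreement with \cite{Bar,HP}. In
general $Y_n$ has the Betti numbers over $\Lambda$ of the Grassmannian of
$p$-planes in $\KK^{n+p}$. However, for $p\ge2$ and $n\ge1$ it is not even
homotopy equivalent to a closed manifold. Indeed, $c_1^n$ and $c_p^n$ are
nonzero modulo $2$, have different degrees, and are annihilated by all classes
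of positive degree. This contradicts Poincar\'e duality.
\end{remark}

\section{Borsuk--Ulam theorems for lossless systems}
\label{borsuk}

Theorem \ref{cohomology} is now used to solve equations in $X_n$. The first
result concerns equations which are equivariant for each row separately.

\begin{theorem}
\label{rows}
Let $p\ge1$ and $n\ge0$. For $j=1,\ldots,p$, let $f_j:X_n\to\KK^{n+p-j}$ be a
continuous map such that $f_j(\Delta G)=\zeta_jf_j(G)$ for all
$\Delta=\diag(\zeta_1,\ldots,\zeta_p)\in\cU_p$. Then $f_1,\ldots,f_p$ have a
common zero.
\end{theorem}

\begin{proof}
The quotient of $X_n$ by the diagonal subgroup is the flag bundle of $E$. Over
it, $E$ splits into line bundles $E_j$, with classes $t_j=c_1(E_j)$. The map
$f_j$ is a section of the sum of $n+p-j$ copies of $E_j$. The Euler class of the
sum of all these bundles is
\[
 \prod_{j=1}^p t_j^{n+p-j}=c_p^n\cdot t_1^{p-1}t_2^{p-2}\cdots t_{p-1}.
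\]
By the projective bundle theorem, the monomials $\prod t_j^{a_j}$ with
$0\le a_j\le p-j$ form a basis of the cohomology of the flag bundle over
$H^*(Y_n)$. Since $c_p^n\ne0$, the Euler class is nonzero.
\end{proof}

The number of equations here is $np+p(p-1)/2$, which equals the dimension over
$\KK$ of $\cL_n^p$ modulo diagonal factors.

A general linear condition mixes the rows and is equivariant under the scalars
$\cU_1$ only. The arithmetic of $p$ then enters. Let $\kappa$ be the largest
prime power dividing $p$ if $\KK=\CC$, and the largest power of two dividing $p$
if $\KK=\RR$; the value $1$ is allowed. We call $p$ \emph{admissible} if
$\kappa=p$.

For the rest of this section the coefficients are $\ZZ/\nu$, where $\nu$ is the
prime of which $\kappa$ is a power ($\nu=2$ if $\kappa=1$). Theorem
\ref{cohomology} remains valid by the universal coefficient theorem. Let $\xi$
be the Euler class of the line bundle associated with $X_n\to X_n/\cU_1$, and
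let $h(n)$ be the least integer such that $\xi^{h(n)}=0$. It is finite by
compactness. We first bound $h(n)$ from below up to an additive constant, and
then remove the constant.

\begin{lemma}
\label{asymptotic}
There is a constant $a$, independent of $n$, such that
$h(n)\ge\kappa(n+1-a)$.
\end{lemma}

\begin{proof}
Let $L$ be the tautological line bundle over $\KK P^\infty$ and put $t=c_1(L)$.
Let $V_j$ be the bundle of orthonormal $j$-frames of $E\otimes L$ over
$V_0=Y_n\times\KK P^\infty$, and put $\tilde c_j=c_j(E\otimes L)$. A point
$G\in X_n$ is a frame of $E$, and a point $s$ of the unit sphere $S^\infty$ is a
frame of $L$. The pairs $(G,s)$ and $(\zeta G,\zeta s)$ give the same frame of
$E\otimes L$. Thus $V_p=(X_n\times S^\infty)/\cU_1$. This space fibres over
$X_n/\cU_1$ with contractible fibre, and $\xi$ corresponds to $\pm t$. So
$t^{h(n)}=0$ in $H^*(V_p)$.

Consider the polynomial rings
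\[
 R_0=(\ZZ/\nu)[t,c_1,\ldots,c_p]=(\ZZ/\nu)[t,\tilde c_1,\ldots,\tilde c_p],
 \qquad R_j=R_0/(\tilde c_p,\ldots,\tilde c_{p-j+1}),
\]
and put $M_j=R_j/\fm^{n+1}R_j$. The classes
$\tilde c_p,\ldots,\tilde c_{p-j+1}$ vanish on $V_j$, so there are natural maps
$\varphi_j:M_j\to H^*(V_j)$ of $R_0$-modules. We claim that the kernel and the
cokernel of $\varphi_j$ are annihilated by $\fm^{a_j}$, for some $a_j$
independent of $n$. By Theorem \ref{cohomology} one can take $a_0=0$.

Assume the claim for some $j<p$, and write $e=\tilde c_{p-j}$ and $H=H^*(V_j)$.
The map $V_{j+1}\to V_j$ is a sphere bundle with Euler class $e$. Its Gysin
sequence gives an exact sequence of $R_0$-modules
\begin{equation}
\label{gysin}
 0\longrightarrow H/eH\longrightarrow H^*(V_{j+1})\longrightarrow
 \ker(e:H\to H)\longrightarrow0 .
\end{equation}
By the Artin--Rees lemma \cite[Cor.\ 10.10]{AM}, there is an integer $k$ such
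that
\[
 \fm^{n+1}R_j\cap eR_j\subset\fm^{n+1-k}eR_j\qquad\mbox{for all }n+1\ge k.
\]
As $R_j$ is a domain and $e\ne0$ in $R_j$, the kernel of $e$ on $M_j$ is
annihilated by $\fm^k$. This holds trivially if $n+1<k$.

Let $\mu,\mu'\in\fm^{a_j}$. Suppose that $w\in H$ and $ew=0$. Write
$\mu w=\varphi_j(v)$. Then $ev\in\ker\varphi_j$, so $e\mu'v=0$, and hence
$\fm^k\mu'v=0$. Thus $\fm^{2a_j+k}$ annihilates the last term of (\ref{gysin}).

Next consider the map $M_{j+1}=M_j/eM_j\to H/eH$. Its cokernel is annihilated by
$\fm^{a_j}$. If $\varphi_j(v)=ew$, write $\mu w=\varphi_j(v')$. Then
$\mu v-ev'\in\ker\varphi_j$, so $\mu'\mu v\in eM_j$. Its kernel is therefore
annihilated by $\fm^{2a_j}$. The claim follows with $a_{j+1}=3a_j+k$.

Finally $R_p=(\ZZ/\nu)[t]$. Since $E=(E\otimes L)\otimes L^*$, the image of
$c_j$ in $R_p$ is $\binom pj(-t)^j$. Modulo $\nu$ we have
$(1+t)^p=(1+t^\kappa)^{p/\kappa}$, and $\nu$ does not divide $p/\kappa$. Hence
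$\fm R_p=(t^\kappa)$ and $M_p=(\ZZ/\nu)[t]/(t^{\kappa(n+1)})$. As $t^{h(n)}$
lies in $\ker\varphi_p$, it follows that $h(n)+\kappa a_p\ge\kappa(n+1)$.
\end{proof}

The second step restricts lossless functions to disjoint disks. It adapts a
Lusternik--Schnirelmann argument used by Gromov and Guth for families of cycles;
see \cite{Guth}.

\begin{lemma}
\label{amplify}
For all $k\ge1$ it holds that $h(k(n+1)-1)\le k\,h(n)$.
\end{lemma}

\begin{proof}
Put $n'=k(n+1)-1$. Choose real affine maps $\psi_1,\ldots,\psi_k$ which take
$\overline\DD$ onto disjoint disks inside $\DD$. Let $C_i$ be the set of those
$G\in X_{n'}$ whose determinant has at most $n$ zeros in $\psi_i(\DD)$. These
sets are invariant under $\cU_1$ and closed by Hurwitz's theorem. They cover
$X_{n'}$, since $\det G$ has at most $n'$ zeros in $\DD$.

Let $G\in C_i$. Dividing out one Blaschke--Potapov factor for each zero gives
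\begin{equation}
\label{io}
 G\circ\psi_i=\Theta\,O,
\end{equation}
where $\Theta$ is lossless of degree at most $n$, and $O$ is analytic and
invertible in $\DD$ with $O(0)>0$. By the maximum principle,
$\|O\|_\infty\le1$. The factorization is unique. Indeed, for a second one,
$\Theta'^{-1}\Theta=O'O^{-1}$ is lossless of degree zero, and the normalization
at $0$ makes it the identity. In particular the factors are real if $G$ is real.

The map $G\mapsto\Theta$ from $C_i$ to $X_n$ is $\cU_1$-equivariant. To see that
it is continuous, let $G_l\to G$ in $C_i$. By compactness of $X_n$ and Montel's
theorem, every subsequence of the factors $(\Theta_l,O_l)$ has a further
subsequence converging to some $(\Theta',O')$, and $G\circ\psi_i=\Theta'O'$.
Thus $\det O'$ is not identically zero, and by Hurwitz's theorem it has no zeros
in $\DD$. Hence $O'(0)>0$, and uniqueness in (\ref{io}) gives $\Theta'=\Theta$.

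By naturality, $\xi^{h(n)}$ vanishes on $C_i/\cU_1$. By continuity of \v Cech
cohomology it vanishes on an open neighborhood of this set. The $k$
neighborhoods cover $X_{n'}/\cU_1$, so the relative cup product shows that
$\xi^{kh(n)}=0$ on that space.
\end{proof}

\begin{theorem}
\label{main}
Let $f:X_n\to\KK^N$ be continuous and satisfy $f(\zeta G)=\zeta f(G)$ for all
$\zeta\in\cU_1$. If $N<\kappa(n+1)$, then $f$ has a zero. In particular, if $p$
is admissible, every such map has a zero if and only if $N\le np+p-1$.
\end{theorem}

\begin{proof}
The two lemmas give $k\,h(n)\ge\kappa(k(n+1)-a)$ for all $k$. Letting
$k\to\infty$ yields $h(n)\ge\kappa(n+1)$. The map $f$ is a section of a bundle
over $X_n/\cU_1$ with Euler class $\xi^N$. This class is nonzero if
$N<\kappa(n+1)$, so $f$ has a zero.

Conversely, the first $n+1$ Taylor coefficients of the first column of $G$
define an equivariant map into $\KK^{p(n+1)}$. It has no zero, because $\det G$
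cannot vanish to order $n+1$.
\end{proof}

\begin{remark}
For $n=0$, Theorems \ref{rows} and \ref{main} reduce to known properties of flag
manifolds \cite{FH} and of the projective unitary and orthogonal groups
\cite{BB}. Some restriction on $p$ is necessary in the real case. If $p$ is odd,
the first $n+1$ Taylor coefficients of $\det G$ form an odd map without zeros,
so the bound $N<\kappa(n+1)$ is sharp there too. For the other inadmissible
values of $p$, including all complex ones, the exact threshold is not determined
here.
\end{remark}

\section{Interpolation and the widths of the matrix Schur class}
\label{widths}

In the tangential Schur algorithm each state accounts for one vector
interpolation condition, that is, for $p$ scalar ones. The first consequence of
Theorem \ref{main} is that, for admissible $p$, this count does not depend on
the form of the conditions.

\begin{corollary}
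\label{linear}
Let $n(N,p)$ be the least $n$ such that any $N$ weak-$*$ continuous linear
functionals on $H^\infty_{p\times p}$ have a common zero in $X_n$. If $p$ is
admissible, then $n(N,p)=\lfloor N/p\rfloor$. For arbitrary $p$,
\[
 \lfloor N/p\rfloor\le n(N,p)\le2\lfloor N/k\rfloor\le4N/p,
\]
where $k$ is the largest admissible integer not exceeding $p$.
\end{corollary}

\begin{proof}
The lower bound follows by requiring the first column to vanish to order
$\lfloor N/p\rfloor$ at $0$. For admissible $p$, Theorem \ref{main} gives
equality.

In general $k>p/2$, because powers of two are admissible. Put $r=p-k$ and
$\pi=\diag(I_r,0)$, and let $f$ be the vector of functionals. For a $k\times k$
function $G'$, put $G_1=\diag(G',I_r)$. Since $r\le k$, the function $\pi G_1$
depends linearly on $G'$. By Theorem \ref{main} there is a lossless $G'$ of
degree at most $\lfloor N/k\rfloor$ with $f(\pi G_1)=0$. Likewise there is a
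$k\times k$ lossless $G''$ of degree at most $\lfloor N/k\rfloor$ with
$f(\diag(0,G'')G_1)=0$. Then $f$ vanishes at $\diag(I_r,G'')G_1$.
\end{proof}

\begin{corollary}
\label{pick}
Let $p$ be admissible, and let $f:X_n\to\KK^{p(n+1)}$ be continuous and
$\cU_1$-equivariant. For every $v\ne0$ there are $G\in X_n$ and $t\ge0$ with
$f(G)=tv$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to the component of $f$ orthogonal to $v$, and multiply
the solution by a suitable unimodular scalar.
\end{proof}

When $f$ consists of tangential values at $n+1$ distinct points, one has $t>0$.
The corollary then gives the classical fact that a tangential Nevanlinna--Pick
problem is solved by a multiple of a lossless function of degree at most $n$.

We now take $\KK=\CC$ and turn to widths. Let $\mu$ be a finite positive measure
with compact support in $\DD$, and let $W$ be a bounded measurable $p\times p$
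weight. Let $L^q(\mu)$, $1\le q\le\infty$, be the Lebesgue space of $p\times p$
functions formed with any unitarily invariant matrix norm. Define
$J:H^\infty_{p\times p}\to L^q(\mu)$ by $J\Phi=\Phi W$. The Kolmogorov, Gelfand
and linear $N$-widths of the Schur class $\{\|\Phi\|_\infty\le1\}$ are
\[
 \inf_V\ \sup_\Phi\ {\rm dist}(J\Phi,V),\qquad
 \inf_f\ \sup_{f(\Phi)=0}\|J\Phi\|,\qquad
 \inf_M\ \sup_\Phi\|J\Phi-M\Phi\| .
\]
Here $\Phi$ ranges over the Schur class, $V$ over subspaces of dimension at most
$N$, $f$ over bounded linear maps into $\CC^N$, and $M$ over bounded operators
of rank at most $N$. For $p=1$ the next theorem is due to Fisher and Micchelli
\cite{FM}. Their method applies once Theorem \ref{main} is available.

\begin{theorem}
\label{fm}
If $p$ is a prime power, then for every $N\ge0$ the three widths are equal to
\[
 \omega=\min\{\|JG\|:G\in X_n\},\qquad n=\lfloor N/p\rfloor .
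\]
\end{theorem}

\begin{proof}
Let $G$ attain the minimum. Define $M\Phi=J\Phi-[\Phi G^*]\,GW$, where
$[\,\cdot\,]$ is the harmonic extension from the circle to $\DD$. The operator
$M$ vanishes on $H^\infty_{p\times p}G$, which has codimension
$p\deg G\le N$. If $\|\Phi\|_\infty\le1$, then $[\Phi G^*]$ is contractive, so
$\|J\Phi-M\Phi\|\le\omega$. Thus the linear width, which dominates the other
two, is at most $\omega$.

Given $f$ and $\rho<1$, Theorem \ref{main} provides $G\in X_n$ such that $f$
vanishes at $G(\rho\,\cdot)$. As $\rho\to1$ we have $JG(\rho\,\cdot)\to JG$
uniformly on $X_n$. Hence the Gelfand width is at least $\omega$.

Finally, let $V$ be such that ${\rm dist}(JG,V)<\eta$ for all $G\in X_n$. A
partition of unity gives a continuous map $f_0:X_n\to V$ with
$\|JG-f_0(G)\|<\eta$. The average of $\overline\zeta f_0(\zeta G)$ over
$\zeta\in\cU_1$ is equivariant and satisfies the same inequality. By Theorem
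\ref{main} it has a zero, whence $\omega<\eta$. So the Kolmogorov width is at
least $\omega$.
\end{proof}

The optimal operator $M$ uses only the tangential interpolation data of $\Phi$
at the zeros of $G$, counted with multiplicity. For prime powers $p$, therefore,
$n$ well-chosen tangential samples are as informative in the worst case as any
$np+p-1$ linear measurements.

\section{Model reduction of stable systems}
\label{reduction}

In this section $p$ is arbitrary unless stated otherwise. Fix $2\le q<\infty$
and $2\le r\le\infty$, and define $\tilde q$ and $\tilde r$ by
$1/q+1/\tilde q=1/r+1/\tilde r=1/2$. For a matrix function on the circle, let
$\|\cdot\|_{q,r}$ be the $L^q$ norm of its Schatten $r$-norm, and write
$\|\cdot\|_2=\|\cdot\|_{2,2}$. Let $P_+$ retain the powers $\lambda^k$ with
$k\ge1$, and let $\overline H^q$ be the kernel of $P_+$ in $L^q$. For an
$m\times p$ function $F\in L^q$ put
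\[
 \delta_n(F)=\inf\{\|F-\Psi G\|_{q,r}:\
 G\in X_n,\ \Psi\in\overline H^q_{m\times p}\}.
\]
By the Douglas--Shapiro--Shields factorization, the products $\Psi G$ are
exactly the sums of a function in $\overline H^q$ and a stable rational function
of degree at most $n$. In particular, for $q=r=2$ and $F\in H^2$, the number
$\delta_n(F)$ is the optimal $H^2$ model reduction error of order $n$; see
\cite{FO}.

The Hankel operator $\Gamma u=P_+(Fu)$, defined on $\overline H^{\tilde q}$,
maps past inputs to future outputs. Let $\cP$ be the space of $\KK^p$-valued
polynomials in $1/\lambda$. We identify $\cP^p$ with the $p\times p$ matrix
polynomials, on which maps defined on $\cP$ act column by column.

We use spectral factorization in the following form \cite[Ch.\ 6]{RR}. An
integrable function $W\ge\varepsilon I$, with $\varepsilon>0$, can be written
uniquely as $W=gg^*$ with $g\in\overline H^2$, $g^{-1}\in\overline H^\infty$ and
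$g(\infty)>0$. If $W$ is a trigonometric polynomial, then $g$ is a polynomial in
$1/\lambda$ of no larger degree. For bounded degree and fixed $\varepsilon$, the
factor $g$ depends continuously on $W$, by compactness and uniqueness.

\begin{lemma}
\label{tests}
Let $0\le\gamma<\delta_n(F)$. There are an integer $T$ and a continuous map
$G\mapsto\Phi_G$ from $X_n$ to the elements of $\cP^p$ of degree at most $T$,
such that for all $G\in X_n$ and $U\in\cU_p$,
\[
 \Phi_{UG}=\Phi_GU^*,\qquad\|\Phi_G\|_{\tilde q,\tilde r}\le1,\qquad
 \|\Gamma\Phi_G\|_2>\gamma .
\]
\end{lemma}

\begin{proof}
Let $\cW$ be the set of $p\times p$ functions $W\ge0$ with
$\|W\|_{\tilde q/2,\tilde r/2}\le1$. It is convex and weak-$*$ compact in the
dual of $L^{q/2}$. Put
\[
 \rho(G,W)=\inf_{\Psi\in\overline H^q}
 \int\tr\bigl((FG^*-\Psi)\,W\,(FG^*-\Psi)^*\bigr).
\]
This function is concave and nondecreasing in $W$, and
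$\rho(UG,UWU^*)=\rho(G,W)$. The integral is convex in $\Psi$, and it is linear
and weak-$*$ continuous in $W$. Its maximum over $\cW$ is
$\|F-\Psi G\|_{q,r}^2$. The minimax theorem \cite{Fan} therefore gives
\begin{equation}
\label{minimax}
 \max_{W\in\cW}\rho(G,W)\ge\delta_n(F)^2,\qquad G\in X_n .
\end{equation}
For $0<\varepsilon<1$, the function
$W^\varepsilon=(1-\varepsilon)W+\varepsilon I/p$ lies in $\cW$, and
$\rho(G,W^\varepsilon)\ge(1-\varepsilon)\rho(G,W)$. For
$g\in\overline H^{\tilde q}$ we have $\Psi g\in\overline H^2$, so that
\begin{equation}
\label{factor}
 \rho(G,gg^*)\ge\|\Gamma(G^*g)\|_2^2 .
\end{equation}
Equality holds if $g^{-1}\in\overline H^\infty$, since the functions $\Psi g$
are then dense in $\overline H^2$.

Choose $\gamma<\gamma'<\delta_n(F)$. Given $G$, take a maximizer $W$ in
(\ref{minimax}), factor $W^\varepsilon$ for small $\varepsilon$, and replace the
factor by a Fej\'er mean of high order. This gives $g\in\cP^p$ with
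$gg^*\in\cW$ and $\|\Gamma(G^*g)\|_2>\gamma'$. By dominated convergence the
inequality persists, with the same $g$, in a neighborhood of $G$. Combine
finitely many of the functions $gg^*$ by a partition of unity on $X_n$. The
result is a continuous family $W'_G\in\cW$ of trigonometric polynomials of
bounded degree. By (\ref{factor}) and concavity, $\rho(G,W'_G)\ge\gamma'^2$. The
Haar average
\[
 W_G=\int_{\cU_p}U^*\,W'_{UG}\,U\,dU
\]
has the same properties, and in addition $W_{UG}=UW_GU^*$.

Now fix $\varepsilon$ with $(1-\varepsilon)\gamma'^2>\gamma^2$, and let $g_G$ be
the spectral factor of $W_G^\varepsilon$. It is continuous in $G$, and
$g_{UG}=Ug_GU^*$ by uniqueness. The functions $G^*g_G$ thus have the first two
required properties, and
$\|\Gamma(G^*g_G)\|_2^2\ge(1-\varepsilon)\gamma'^2$. They form a set which is
bounded in $L^\infty$ and compact in $L^2$. Their Fej\'er means are uniformly
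bounded and converge in $L^2$, uniformly in $G$. Since $F\in L^2$, the
convergence remains uniform after multiplication by $F$. It suffices to let
$\Phi_G$ be the Fej\'er mean of $G^*g_G$ of a sufficiently high order $T$.
\end{proof}

For $m=p=1$ the following theorem goes back to \cite{BS,Pro}. For $n=0$ and
$r=\infty$, its first assertion is the distance formula of \cite{BNP}.

\begin{theorem}[Matrix AAK theorem in $L^q$]
\label{aak}
Let $2\le q<\infty$ and $2\le r\le\infty$, and let $F\in L^q$ be of size
$m\times p$. For every $n\ge0$,
\begin{equation}
\label{aakformula}
 \delta_n(F)=\inf_M\ \sup\{\|\Gamma\Phi-M\Phi\|_2:\
 \Phi\in\cP^p,\ \|\Phi\|_{\tilde q,\tilde r}\le1\},
\end{equation}
where $M$ ranges over all linear maps from $\cP$ to $L^2$ of rank at most $n$.
If $p$ is admissible, then (\ref{aakformula}) also holds with $M$ ranging over
all linear maps on $\cP^p$ of rank at most $np+p-1$.
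\end{theorem}

\begin{proof}
Given $\Psi$ and $G$, put $Mu=P_+(\Psi Gu)=P_+(\Psi P_+(Gu))$. This map factors
through the Hankel operator of $G$. So it has rank at most $n$ on $\cP$, and at
most $np$ on $\cP^p$. By H\"older's inequality, the supremum in
(\ref{aakformula}) is at most $\|F-\Psi G\|_{q,r}$.

Conversely, let $0\le\gamma<\delta_n(F)$ and take $\Phi_G$ from Lemma
\ref{tests}. A map $M$ of rank at most $n$ factors through a linear map
$\alpha:\cP\to\KK^n$. With $e_j$ the standard basis vectors, the maps
$f_j(G)=\overline{\alpha(\Phi_Ge_j)}$, completed by zero components, satisfy the
hypotheses of Theorem \ref{rows}. At a common zero we have $M\Phi_G=0$, so the
supremum exceeds $\gamma$. For the last assertion, factor $M$ through
$\alpha:\cP^p\to\KK^{np+p-1}$ and apply Theorem \ref{main} to
$\overline{\alpha(\Phi_G)}$.
\end{proof}

Theorem \ref{rows} does not require linearity, and this allows a much larger
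class of reduced models. Let $\KK=\RR$ and $F\in H^2_{m\times p}$. A \emph{model
with $n$ states} is a system $\Sigma$ of the form
\[
 x_{t+1}=a_t(x_t,u_t),\qquad y_t=b_t(x_t,u_t),\qquad t\ge0,
\]
with $x_t\in\RR^n$, a fixed initial state, continuous maps $a_t$ and arbitrary
maps $b_t$. Signals are identified with their generating series in $\lambda$.
The \emph{worst-case $H^2$ error} of $\Sigma$ is
\[
 {\cal E}(F,\Sigma)=\sup_\Phi\Bigl(\sum_{j=1}^p
 \|F\Phi e_j-\Sigma(\Phi e_j)\|_2^2\Bigr)^{1/2},
\]
where $\Phi$ ranges over the $p\times p$ polynomials in $\lambda$ with
$\Phi\Phi^*\le I$ on the circle. Thus the model is tested in $p$ experiments
with inputs of finite duration, whose total spectral density is at most that of
$p$ unit impulses. This is in the spirit of the deterministic description of
white noise in \cite{Pag}. If $\Sigma$ is linear and time-invariant, with zero
initial state and transfer function $\widehat F$, then
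${\cal E}(F,\Sigma)=\|F-\widehat F\|_2$, the supremum being attained at
$\Phi=I$. The use of antipodal inputs in the next proof is familiar from the
theory of nonlinear widths \cite{DHM}.

\begin{theorem}
\label{nonlinear}
Let $F\in H^2_{m\times p}$ be real. Every model $\Sigma$ with $n$ states
satisfies
\[
 {\cal E}(F,\Sigma)\ge\inf\{\|F-\widehat F\|_2:\
 \widehat F\mbox{ real, stable, of McMillan degree at most }n\}.
\]
Hence the infimum of ${\cal E}(F,\Sigma)$ over all such models equals its
infimum over the linear time-invariant ones.
\end{theorem}

\begin{proof}
Take $q=r=2$, so that $\tilde q=\tilde r=\infty$ and the right-hand side is
$\delta_n(F)$. Let $\gamma$, $T$ and $\Phi_G$ be as in Lemma \ref{tests}. The
polynomials $\pm\lambda^T\Phi_G$ are allowed in the definition of ${\cal E}$.
For $u\in\cP$ of degree at most $T$, let $\alpha(u)$ be the state $x_{T+1}$
produced by the input $\lambda^Tu$. It is continuous in $u$. By Theorem
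\ref{rows}, the maps
\[
 f_j(G)=\alpha(\Phi_Ge_j)-\alpha(-\Phi_Ge_j),\qquad j=1,\ldots,p,
\]
have a common zero $G$. The inputs vanish after time $T$. So from then on, the
model produces the same outputs in the tests $\lambda^T\Phi_G$ and
$-\lambda^T\Phi_G$, whereas $F$ produces $\pm\lambda^T\Gamma\Phi_G$. By the
triangle inequality, one of the two tests has an error of at least
$\|\Gamma\Phi_G\|_2>\gamma$.
\end{proof}

\begin{remark}
The worst case cannot be replaced by an average over stochastic white noise. For
$F=\lambda^2$ and $n=1$, the best time-invariant model has squared error
$1-\max_a a^2(1-a^2)=3/4$. The periodic linear model which stores every second
input sample and returns it two steps later has a time-averaged mean square
error of $1/2$ under unit white noise. Its worst-case error, however, is $1$.
\end{remark}

\end{document}
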